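\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}

\title{A Short Finite-Sample Analysis of Momentum Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample guarantee of Weng et al.\ (2020) for tabular MomentumQ was derived by propagating the error through all iterations and applying a maximal inequality, under the assumption that the iterates stay bounded. This paper gives a simpler proof. Subtracting two telescoping sums shows that the last iterate solves a perturbed Bellman equation, so one contraction estimate and one fixed-time tail bound suffice. A few more lines show that the iterates are always bounded, which removes the assumption. We recover the original theorem with its stated constants, except at the first admissible iteration when the discount factor is below $1/2$. We prove that the original statement is false in general in that case. Finally, we derive both guarantees for MomentumQ with linear function approximation from a single one-step inequality.
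\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} estimates the optimal action-value function of a Markov decision process (MDP) from sampled transitions. Its slow convergence has motivated variants that reuse the previous iterate, as momentum methods do in optimization. An early example is speedy Q-learning (SpeedyQ) of \citet{azar}. The MomentumQ algorithm of \citet{weng19,weng20} combines momentum terms of Nesterov and Polyak type.

The result that \citet[Section 4.2]{weng20} call their main theorem bounds the error of tabular MomentumQ after $T$ steps by $\mathcal{O}(1/\sqrt{T})$ with high probability. Its proof assumes bounded iterates and has four stages. It bounds the noise, finds a formula for the iterates by induction, unrolls an error recursion into a discounted sum of martingale norms, and controls these norms by a maximal inequality. The condition $m\geq 1/\gamma$ on the momentum parameter is imposed to close the error recursion. The purpose of this paper is to show that no error recursion is needed.

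\subsection{Main Contributions}

First, we give a direct proof of the tabular guarantee (Theorem~\ref{thm:direct}). We sum the sampled Bellman terms up to time $T-1$, but their conditional means up to time $T$. Both sums telescope, and because of the extra term the \emph{same} iterate $Q_T$ appears inside and outside the Bellman operator. This eliminates the error recursion, the maximal inequality and the condition $m\geq1/\gamma$. In place of the noise lemma we use a short argument that also bounds the iterates (Proposition~\ref{prop:bounded}), which \citet{weng19,weng20} left as future work.

Second, we deduce the theorem of \citet{weng20} in its original form (Theorem~\ref{thm:original}). The only case left out is $T=\lfloor m\rfloor+1$ with $\gamma<1/2$, where we give a counterexample to the original statement (Proposition~\ref{prop:false}).

Finally, for completeness, we give short proofs of the other two theorems of \citet{weng20}, which concern linear function approximation. Here the idea is the standard one, and the saving comes from treating all times and both learning rates with one inequality.

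\subsection{Related work}

\noindent\textbf{Momentum-based Q-learning:} The four-stage analysis goes back to \citet{azar}. It was adapted to a relaxed Bellman operator by \citet{john} and to MomentumQ by \citet{weng19,weng20}. We quote the 2020 arXiv text; a conference version is \citet{weng21}. We keep the martingale and the telescoping structure found in these papers. Our boundedness proof extends the stability argument of \citet{azar}, which combines averaging with the positive homogeneity of the maximum. Recently, \citet{lee26} studied a different heavy-ball recursion through switched linear systems.

\smallskip
\noindent\textbf{Bounds through the Bellman residual:} It is classical that the residual of a contraction controls the distance to its fixed point. Residual bounds are central in the analysis of variance-reduced stochastic approximation \citep{mou} and of anchored iterations \citep{bravo,lee25}. Our proof takes this viewpoint. To our knowledge, it has not been applied to MomentumQ before.

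\smallskip
\noindent\textbf{Markovian sampling:} \citet{bhandari} controlled the sampling bias by comparing the current parameter with the one a mixing time earlier, and \citet{weng20} followed them. We use the same comparison. We condition on the past, as in \citet{srikant} and \citet{mitra}, instead of invoking a decoupling lemma.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:alg} recalls the algorithms, and Section~\ref{sec:results} states the results. Appendices~\ref{app:bounded}--\ref{app:original} contain the entire proof of the main theorem. Appendix~\ref{app:false} gives the counterexample, and Appendices~\ref{app:step}--\ref{app:linear} treat function approximation.

\section{Preliminaries}\label{sec:prelim}

In this section, we describe the model and the one concentration result that we use.

\subsection{Markov Decision Process}

Consider an MDP with states $\mathcal X$, actions $\mathcal U$, admissible action sets $U(x)$, transition kernel $P$, rewards $R(x,u)\in[0,\Rm]$ and discount factor $\gamma\in(0,1)$. The Bellman operator
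\[
\cT Q(x,u)=R(x,u)+\gamma\,\E_{y\sim P(\cdot|x,u)}\max_{u'\in U(y)}Q(y,u')
\]
is a $\gamma$-contraction in the supremum norm $\norm{\cdot}$, with fixed point $Q^\star$.

In the tabular case $n=|\mathcal X||\mathcal U|$ is finite. In round $k$, each pair $(x,u)$ independently draws a state $y_k\sim P(\cdot|x,u)$, which defines
\[
\hat{\cT}_kQ(x,u)=R(x,u)+\gamma\max_{u'\in U(y_k)}Q(y_k,u').
\]
Let $\mathcal F_k$ be generated by the samples of rounds $0,\dots,k$, and let $\mathcal F_{-1}$ be trivial.

\subsection{Hoeffding--Azuma Inequality}

Suppose that $X_k$ is $\mathcal F_k$-measurable and $|X_k|\leq c$. Then, for $t>0$,
\begin{equation}\label{eq:azuma}
\mathbb P\bigg(\Big|\sum_{k=0}^{T-1}\big(\E[X_k|\mathcal F_{k-1}]-X_k\big)\Big|>t\bigg)\leq 2\exp\Big(-\frac{t^2}{2Tc^2}\Big).
\end{equation}
This is the Hoeffding--Azuma inequality for martingale differences that lie in predictable intervals of length $2c$ \citep[Lemma A.7]{cbl}.

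\section{MomentumQ Algorithm}\label{sec:alg}

In this section, we recall the two algorithms of \citet{weng20}.

\subsection{Tabular MomentumQ}

Fix $m\geq0$ and a deterministic $Q_0=Q_{-1}$. For $k\geq0$, the algorithm computes
\begin{align*}
S_k&=(1-a_k)Q_{k-1}+a_k\hat{\cT}_kQ_{k-1},\qquad P_k=(1-a_k)Q_k+a_k\hat{\cT}_kQ_k,\\
Q_{k+1}&=P_k+b_k(P_k-S_k)+c_k(Q_k-Q_{k-1}),
\end{align*}
where $a_k=\frac1{k+1}$, $b_k=k-m-1$ and $c_k=\frac{-k^2+(m+1)k+1}{k+1}$. Since $b_k(1-a_k)+c_k=a_k$, the update is equivalent to
\begin{equation}\label{eq:update}
(k+1)Q_{k+1}-kQ_k=Q_k-Q_{k-1}+\cD_k,
\end{equation}
where
\[
\cD_k:=(k-m)\hat{\cT}_kQ_k-(k-m-1)\hat{\cT}_kQ_{k-1}.
\]

\subsection{MomentumQ with Linear Function Approximation}

Here $Q(x,u)$ is approximated by $\Phi(x,u)^\top\theta$. The data $O_k=(x_k,u_k,x_{k+1})$ come from one trajectory of a fixed policy, run under its stationary state distribution $\mu$. For $O=(x,u,x')$, let
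\[
g(\theta;O)=\Big(\Phi(x,u)^\top\theta-R(x,u)-\gamma\max_{u'\in U(x')}\Phi(x',u')^\top\theta\Big)\Phi(x,u).
\]
Write $\bar g(\theta)=\E g(\theta;O_k)$, $g_k=g(\theta_k;O_k)$ and $\beta_k=b_k+c_k$. From a deterministic $\theta_0=\theta_{-1}$ and $g_{-1}=0$, the algorithm computes
\begin{equation}\label{eq:linupdate}
\theta_{k+1}=\theta_k+\beta_k(\theta_k-\theta_{k-1})-a_k(1+b_k)g_k+a_kb_kg_{k-1},
\end{equation}
with $a_k\geq0$ and $0\leq b_k\leq\beta_k\leq1$. Stationarity and the range of $b_k$ are part of the setting of \citet[Section 4.1 and Appendices B--C]{weng20}.

\section{Finite-sample Analysis}\label{sec:results}

In this section, we state the tabular results, followed by those for linear function approximation.

\subsection{Tabular MomentumQ}

We begin with boundedness. The first bound below is Assumption 5 of \citet{weng20}, who use it to obtain the second.

\begin{proposition}\label{prop:bounded}
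There are deterministic constants $\Vm,\bar D>0$ such that, almost surely,
\begin{equation}\label{eq:bounds}
\norm{Q_k}\leq\Vm\quad\text{and}\quad\norm{\cD_k}\leq\bar D\qquad\text{for all }k\geq0.
\end{equation}
\end{proposition}

In the rest of this subsection, $\Vm$ and $\bar D$ are \emph{any} constants satisfying \eqref{eq:bounds}, and $\delta\in(0,1)$.

\begin{theorem}\label{thm:direct}
Let $m\geq0$ and $T\geq\max\{m,1\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:direct}
\norm{Q_T-Q^\star}\leq\frac{\gamma m\norm{Q_0-Q^\star}+3\Vm+\bar D\Big(1+\sqrt{2T\log\frac{2n}{\delta}}\Big)}{(1-\gamma)T+\gamma m}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:direct}, rests on an identity of the form
\[
TQ_T=(T-m)\cT Q_T+m\cT Q_0+\text{bounded terms}+\text{a martingale at time }T.
\]
We subtract $TQ^\star$, use the contraction property, and solve for $\norm{Q_T-Q^\star}$. Taking $\delta=T^{-2}$ in \eqref{eq:direct} and applying the Borel--Cantelli lemma gives the following corollary.

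\begin{corollary}\label{cor:as}
Almost surely, $\norm{Q_T-Q^\star}=\mathcal O(\sqrt{\log T/T})$. In particular, $\norm{Q^\star}\leq\Vm$.
\end{corollary}

A comparison of constants now yields the main theorem of \citet{weng20}.

\begin{theorem}\label{thm:original}
Let $m\geq1/\gamma$, $T>m$ and $\tilde h=2\gamma(m+\lfloor m\rfloor+2)+2$. If $\gamma<1/2$, suppose also that $T\neq\lfloor m\rfloor+1$. For a constant $\bar D$ as in Proposition~\ref{prop:bounded}, independent of $T$ and $\delta$, we have with probability at least $1-\delta$
\begin{equation}\label{eq:original}
\norm{Q_T-Q^\star}\leq\frac{\tilde h\Vm+\bar D\sqrt{8(T-\lfloor m\rfloor-1)\log\frac{2n}{\delta}}}{T(1-\gamma)}.
\end{equation}
More precisely, every $\bar D$ satisfying \eqref{eq:bounds} works if $\gamma\geq1/2$ or $T>2\lfloor m\rfloor+2$, and every such $\bar D\geq(\lfloor m\rfloor+2)\Vm$ works in all cases.
\end{theorem}

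\citet{weng20} assert only the existence of $\bar D$, and the explicit value in \citet{weng19} is already at least of order $m\Vm$. Thus Theorem~\ref{thm:original} differs from their statement only by the one excluded time. At that time the term with $\bar D$ vanishes, and the exclusion cannot be dropped.

\begin{proposition}\label{prop:false}
For every sufficiently large integer $m$, there are a finite MDP with $\gamma=3/m$ and an initial $Q_0$ such that $\norm{Q_k}\leq\Vm=6$ for all $k$ almost surely, while \eqref{eq:original} fails at $T=m+1$ with a positive probability that does not depend on $\delta$ or $\bar D$.
\end{proposition}

The discrepancy comes from the last step of \citet[Appendix F]{weng20}. There the maximal inequality is applied with $T-\lfloor m\rfloor-1$, the number of partial sums in the maximum, in place of the number of summands. In our proof this shift is paid for by the gap between the factor $2$ in \eqref{eq:direct} and the factor $8$ in \eqref{eq:original}. The bound \eqref{eq:direct} remains valid at the excluded time.

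\subsection{MomentumQ with Linear Function Approximation}

We work under the assumptions of \citet{weng20}, writing $D$ and $G$ for their $D_{\max}$ and $G_{\max}$. As in their paper, $\delta$ now denotes a monotonicity constant.

\begin{assumption}\label{a:first}
$\norm{\Phi(x,u)}_2\leq1$ for all $(x,u)$.
\end{assumption}
\begin{assumption}\label{a:mono}
There are $\theta^\star$ and $\delta>0$ with $(\theta-\theta^\star)^\top\bar g(\theta)\geq\delta\norm{\theta-\theta^\star}_2^2$ for all $\theta$.
\end{assumption}
\begin{assumption}
The iterates and $\theta^\star$ lie in a ball $\mathcal B$ centered at $0$ with diameter at most $D$.
\end{assumption}
\begin{assumption}\label{a:last}
There are $\sigma>0$ and $\rho\in(0,1)$ with $d_{TV}(\mathbb P(x_k\in\cdot\,|x_0=x),\mu)\leq\sigma\rho^k$ for all $x$ and $k$.
\end{assumption}

Fix $\kappa>0$, let $\tau=\min\{k\geq1:\sigma\rho^k\leq\kappa\}$, and put
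\[
G=2D+\Rm,\qquad \ell=2\big((1+\gamma)D+G\big),\qquad\eta_1=D\ell,\qquad\eta_2=3G\ell.
\]
Write $e_k=\E\norm{\theta_k-\theta^\star}_2^2$, and set $a_j=\beta_j=0$ for $j<0$. Both guarantees follow by summing the next inequality.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{a:first}--\ref{a:last}, $e_{k+1}\leq(1-2a_k\delta(1+b_k))e_k+r_k$ for all $k\geq0$, where
\[
r_k=(5D^2+2a_kDG)\beta_k+15G^2a_k^2+4a_k\Big(4DG\kappa+\sum_{i=1}^{\tau}(\eta_1\beta_{k-i}+\eta_2a_{k-i})\Big).
\]
\end{lemma}

\begin{theorem}[Constant learning rate]\label{thm:const}
Under Assumptions \ref{a:first}--\ref{a:last}, let $a_k=\alpha$ and $\beta_k=\beta\lambda^k$, where $\beta,\lambda\in(0,1)$ and $0<\alpha<\frac{1-\lambda}{2\delta}$. With $q=1-2\alpha\delta$, we have
\begin{align*}
e_T\leq{}&e_0\prod_{i=0}^{T-1}\big(1-2\alpha\delta(1+b_i)\big)
+\beta\Big(\frac{2\eta_1\tau}{\delta}+\frac{5D^2+2\alpha DG+4\alpha\eta_1\tau\lambda}{q-\lambda}\Big)q^{T-1-\tau}\\
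&+\frac{15G^2\alpha}{2\delta}+\frac{2\eta_2\tau\alpha}{\delta}+\frac{8DG\kappa}{\delta}.
\end{align*}
\end{theorem}

The rate $\alpha/\sqrt k$ is defined only for $k\geq1$, so in the next theorem round $0$ is idle: $a_0=\beta_0=0$.

\begin{theorem}[Diminishing learning rate]\label{thm:dimin}
Under Assumptions \ref{a:first}--\ref{a:last}, let $a_k=\alpha/\sqrt k$ and $\beta_k=\beta\lambda^k$ for $k\geq1$, where $\alpha>0$ and $\beta,\lambda\in(0,1)$. Then $\theta_{\rm out}=\frac1T\sum_{k=1}^T\theta_k$ satisfies
\begin{align*}
\E\norm{\theta_{\rm out}-\theta^\star}_2^2\leq{}&\frac{D^2/\alpha+30\alpha G^2+8\tau\alpha\eta_2}{2\delta\sqrt T}+\frac{8DG\kappa}{\delta}\\
&+\frac1T\Big[\frac{5\beta D^2}{2\alpha\delta(1-\lambda)^2}+\frac{DG\beta\lambda+2\tau\eta_1\beta\lambda}{\delta(1-\lambda)}\Big].
\end{align*}
\end{theorem}

Theorem~\ref{thm:const} is the original bound. Theorem~\ref{thm:dimin} is the original bound with both coefficients of $\tau$ halved.

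\section{Conclusion}

The last iterate of tabular MomentumQ solves the Bellman equation up to an averaged martingale and a term of order $1/T$. This fact gives the finite-sample guarantee without tracking the error over time, and the required boundedness holds automatically. We have not optimized the dependence of $\Vm$ and $\bar D$ on $m$ and $\gamma$, which a quantitative comparison with SpeedyQ would require.

\appendix
\bigskip
\noindent\textbf{\Large Appendices}

\section{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

Let $W_k=kQ_k-(k-1)Q_{k-1}$ and $M_k=\max_{0\leq j\leq k}\norm{W_j}$. Then $Q_0=W_0$, and for $k\geq1$ the iterate $Q_k$ is the average of $W_1,\dots,W_k$. Hence $\norm{Q_k}\leq M_k$.

For $k\geq m+1$, the factors $k-m$ and $k-m-1$ in $\cD_k$ are nonnegative and can be moved inside the maxima over actions. Since $|\max f-\max f'|\leq\max|f-f'|$,
\begin{align*}
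\norm{\cD_k}&\leq\Rm+\gamma\norm{(k-m)Q_k-(k-m-1)Q_{k-1}}\\
&=\Rm+\gamma\norm{\big(1-\tfrac mk\big)W_k+\tfrac mkQ_{k-1}}\leq\Rm+\gamma M_k.
\end{align*}
By \eqref{eq:update}, $W_{k+1}=\cD_k+(W_k-Q_{k-1})/k$. So for $k\geq k_0:=\lceil\max\{m+1,4/(1-\gamma)\}\rceil$,
\[
\norm{W_{k+1}}\leq\Rm+\Big(\gamma+\frac2k\Big)M_k\leq\Rm+\frac{1+\gamma}2M_k\leq\max\Big\{M_k,\frac{2\Rm}{1-\gamma}\Big\}.
\]
Thus $\sup_kM_k\leq\max\{M_{k_0},2\Rm/(1-\gamma)\}$. The first $k_0$ rounds have finitely many outcomes, so the right side is at most a deterministic constant $\Vm>0$. By \eqref{eq:update}, we may take $\bar D=3\Vm$. \qed

\section{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

Let
\[
\tD_k:=\E[\cD_k|\mathcal F_{k-1}]=(k-m)\cT Q_k-(k-m-1)\cT Q_{k-1},\qquad E:=\sum_{k=0}^{T-1}(\tD_k-\cD_k).
\]
By \eqref{eq:update} and this formula, the following sums telescope:
\begin{equation}\label{eq:sums}
\sum_{k=0}^{T-1}\cD_k=TQ_T-Q_{T-1}+Q_0,\qquad
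\sum_{k=0}^{T}\tD_k=(T-m)\cT Q_T+(m+1)\cT Q_0.
\end{equation}
The second sum minus the first equals $\tD_T+E$. Therefore
\[
TQ_T=(T-m)\cT Q_T+m\cT Q_0+\big(\cT Q_0+Q_{T-1}-Q_0-\tD_T\big)-E.
\]
Since $\cT Q_0=\E Q_1$ and $\tD_T$ is a conditional mean of $\cD_T$, the term in parentheses has norm at most $3\Vm+\bar D$. Subtract $TQ^\star=(T-m)\cT Q^\star+m\cT Q^\star$. As $T\geq m\geq0$, the contraction property gives
\[
T\norm{Q_T-Q^\star}\leq\gamma(T-m)\norm{Q_T-Q^\star}+\gamma m\norm{Q_0-Q^\star}+3\Vm+\bar D+\norm{E}.
\]
By \eqref{eq:azuma} and a union bound over the coordinates, $\norm E\leq\bar D\sqrt{2T\log(2n/\delta)}$ with probability at least $1-\delta$. Solving for $\norm{Q_T-Q^\star}$ gives \eqref{eq:direct}. \qed

\section{Proof of Theorem~\ref{thm:original}}\label{app:original}

Put $p=\lfloor m\rfloor+1\geq2$ and $L=\log(2n/\delta)>\log2$. Since $\gamma p\geq1$ and $m+1\geq p$, we have $\tilde h\geq2\gamma m+3$ and $\tilde h\geq4\gamma p$. By Corollary~\ref{cor:as}, $\norm{Q_k-Q^\star}\leq2\Vm$ for all $k$.

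If $T>2p$, then $(2-\sqrt2)\sqrt{TL}\geq(2-\sqrt2)\sqrt{5\log2}>1$. Hence
\[
1+\sqrt{2TL}\leq2\sqrt{TL}\leq\sqrt{8(T-p)L},
\]
and \eqref{eq:direct} implies \eqref{eq:original}.

If $T\leq2p$, it suffices to check that the right side of \eqref{eq:original} is at least $2\Vm$. For $\gamma\geq1/2$ this follows from $2T(1-\gamma)\leq4\gamma p\leq\tilde h$. For $\gamma<1/2$ we have $N:=T-p\in[1,p]$, and we take $\bar D\geq(p+1)\Vm$. Then $\bar D\sqrt{8NL}\geq2(p+1)\sqrt N\,\Vm\geq2T\Vm$, because $(p+1)\sqrt N-T=(\sqrt N-1)(p-\sqrt N)\geq0$. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

No other proof depends on this appendix. Let $K=1000$, $m>K$ and $\gamma=3/m$. The MDP has one action and the following states.
\begin{itemize}
\item Core states $(j,s)$, for $1\leq j\leq K$ and $s=\pm1$, have reward $0$ and move uniformly within the core. We set $Q_0(j,s)=-s$ for $j\leq2$ and $Q_0(j,s)=s$ for $j\geq3$.
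\item Absorbing states $z_v$, for $v\in\{0,6\}$, have reward $(1-\gamma)v$ and $Q_0(z_v)=v$. By \eqref{eq:update}, $Q_k(z_v)=v$ for all $k$.
\item A state $z$ has reward $0$ and $Q_0(z)=-1$. It moves to $z_0$ with probability $1-1/m$, and otherwise uniformly among $z_6$ and the core states. Thus $0\leq Q^\star(z)\leq6\gamma/m$.
\end{itemize}
Write $\Delta_k=Q_k-Q_{k-1}$. If a nonabsorbing state $x$ samples $y$ in round $k$, then
\begin{equation}\label{eq:ce}
\cD_k(x)=\gamma Q_{k-1}(y)+(\gamma k-3)\Delta_k(y),\qquad(k+1)\Delta_{k+1}(x)=\cD_k(x)-Q_{k-1}(x).
\end{equation}
As $m\to\infty$, the iterates up to time $K+1$ converge, uniformly over the finitely many sample paths, to those of the \emph{limit recursion} in which $\cD_k(x)=-3\Delta_k(y)$.

Define $A_0=d_1=Y_1=1$, $A_1=0$ and, for $k\geq2$,
\[
d_k=\frac{3d_{k-1}+A_{k-2}}k,\qquad Y_k=Y_{k-1}+3d_{k-1},\qquad A_k=\frac{A_{k-1}+Y_k}k.
\]
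The first values are
\[
\begin{array}{c|cccccccc}
k&1&2&3&4&5&6&7&8\\\hline
d_k&1&2&2&2&2&11/6&109/70&215/168\\
Y_k&1&4&10&16&22&28&67/2&1336/35\\
A_k&0&2&4&5&27/5&167/30&586/105&2297/420
\end{array}
\]

\noindent\textbf{Step 1: the iterates are bounded by $6$.}
In the limit recursion $Q_1(x)=0$ at nonabsorbing states. Induction using \eqref{eq:ce} and the first identity in \eqref{eq:sums} gives $|Q_k(x)|\leq A_k$ and $|\Delta_k(x)|\leq d_k$ at these states. By the table, for large $m$ the actual iterates satisfy $\norm{Q_k}\leq6$ for $k\leq8$ and $8\norm{\Delta_8}\leq11$, on every path.

Suppose that $k\geq8$, $\norm{Q_{k-1}},\norm{Q_k}\leq6$ and $k\norm{\Delta_k}\leq11$. Since $|\gamma k-3|\leq3k/8$, we have $|\cD_k(x)|\leq6\gamma+33/8\leq9/2$ at nonabsorbing states. By \eqref{eq:ce} and \eqref{eq:update},
\[
(k+1)|\Delta_{k+1}(x)|\leq\tfrac92+6\leq11,\qquad(k+1)|Q_{k+1}(x)|\leq6k+\tfrac{11}8+\tfrac92\leq6(k+1).
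\]
So both bounds hold for all $k\geq8$.

\smallskip
\noindent\textbf{Step 2: $Y_{K+1}>66.3$.}
With $c=66.5$, we claim that
\[
Y_k\geq c\,\frac{k-4}{k-1}\quad(k\geq7),\qquad d_k\geq\frac c{k(k-1)}\quad(k\geq8).
\]
The table verifies this up to $k=8$. If it holds up to some $k\geq8$, then
\[
A_{k-1}\geq\frac{Y_{k-1}}{k-1}\geq\frac{c(k-5)}{(k-1)(k-2)}\geq\frac{c(k-4)}{k(k-1)}.
\]
Hence $(k+1)d_{k+1}=3d_k+A_{k-1}\geq c/k$ and $Y_{k+1}=Y_k+3d_k\geq c(k-3)/k$. This proves the claim, and $Y_{K+1}\geq0.997c>66.3$.

\smallskip
\noindent\textbf{Step 3: a bad event.}
Consider the following event, which has positive probability. Each core state $(j,s)$ with $j\geq2$ samples $(k,s)$ in rounds $1\leq k<j-1$ and $(j-1,-s)$ in round $j-1$. The state $z$ samples $(k,-1)$ in rounds $1\leq k\leq K$ and $z_6$ in rounds $K<k\leq m$.

On this event the limit recursion satisfies $\Delta_j(j,s)=sd_j$ for $j\leq K$. This is immediate for $j=1,2$. For $j\geq3$, the induction hypothesis and \eqref{eq:sums} give $Q_k(j,s)=-sA_k$ for $1\leq k\leq j-2$. Then \eqref{eq:ce} gives $j\Delta_j(j,s)=3sd_{j-1}+sA_{j-2}=jsd_j$.

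Now let $T=m+1$. For the actual iterates on this event, \eqref{eq:sums} yields, as $m\to\infty$,
\[
mQ_T(z)+\Delta_T(z)=1+\sum_{k=0}^m\cD_k(z)=Y_{K+1}+6\gamma(m-K)+o(1).
\]
Here $\Delta_T(z)=o(1)$ by Step 1, $6\gamma m=18$, and $mQ^\star(z)=o(1)$. Thus $m\norm{Q_T-Q^\star}\geq84.3-o(1)$. On the other hand $\tilde h=14+4\gamma$, so $m$ times the right side of \eqref{eq:original} tends to $84$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

On $\mathcal B$, the maps $g(\cdot\,;O)$ and $\bar g$ are bounded by $G$. They are $(1+\gamma)$-Lipschitz, because a maximum of $1$-Lipschitz functions is $1$-Lipschitz. Hence
\[
\xi(\theta;O):=(\theta-\theta^\star)^\top\big(\bar g(\theta)-g(\theta;O)\big)
\]
is bounded by $2DG$ and is $\ell$-Lipschitz in $\theta\in\mathcal B$. For fixed $\theta$ it has stationary mean zero. Also, \eqref{eq:linupdate} gives $\norm{\theta_{k+1}-\theta_k}_2\leq D\beta_k+3Ga_k$.

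Let $j=\max\{k-\tau,0\}$. If $j=0$, then $\E\xi(\theta_j;O_k)=0$. Otherwise, condition on the trajectory up to $x_j$. This fixes $\theta_j$ and leaves the law of $O_k$ within $\kappa$ of stationarity in total variation. In both cases $\E\xi(\theta_j;O_k)\leq4DG\kappa$, so
\begin{equation}\label{eq:bias}
\E\xi(\theta_k;O_k)\leq4DG\kappa+\ell\,\E\norm{\theta_k-\theta_j}_2\leq4DG\kappa+\sum_{i=1}^\tau(\eta_1\beta_{k-i}+\eta_2a_{k-i}).
\end{equation}
Expanding $\norm{\theta_{k+1}-\theta^\star}_2^2$ by \eqref{eq:linupdate} and using Assumption~\ref{a:mono}, we obtain
\[
e_{k+1}\leq e_k+(D\beta_k+3Ga_k)^2+2D^2\beta_k+2a_kb_kDG+2a_k(1+b_k)\big(\E\xi(\theta_k;O_k)-\delta e_k\big).
\]
The lemma follows from \eqref{eq:bias}, $0\leq b_k\leq\beta_k\leq1$ and $(D\beta_k+3Ga_k)^2\leq3D^2\beta_k+15G^2a_k^2$. \qed

\section{Proofs of Theorems~\ref{thm:const} and~\ref{thm:dimin}}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
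We have $\lambda<q<1$. For $k\geq1$ the factor $1-2\alpha\delta(1+b_k)$ lies in $(0,q]$, since $2\alpha\delta(1+b_k)<(1-\lambda)(1+\lambda)$. Iterating Lemma~\ref{lem:step} therefore gives
\[
e_T\leq e_0\prod_{i=0}^{T-1}\big(1-2\alpha\delta(1+b_i)\big)+\sum_{k=0}^{T-1}q^{T-1-k}r_k.
\]
Since $\sum_{k<T}q^{T-1-k}\leq1/(2\alpha\delta)$, the terms of $r_k$ without $\beta$ contribute at most the last three terms of the claimed bound. For $0\leq i\leq\tau$, a geometric series gives $\sum_{k<T}q^{T-1-k}\beta_{k-i}\leq\beta q^{T-\tau}/(q-\lambda)$. So the terms with $\beta$ contribute at most
\[
\beta\,(5D^2+2\alpha DG+4\alpha\eta_1\tau)\,\frac q{q-\lambda}\,q^{T-1-\tau}.
\]
To conclude, use $q\leq1$ and $\frac{4\alpha q}{q-\lambda}=4\alpha+\frac{4\alpha\lambda}{q-\lambda}\leq\frac2\delta+\frac{4\alpha\lambda}{q-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimin}]
Lemma~\ref{lem:step} gives $2\delta e_k\leq(e_k-e_{k+1}+r_k)/a_k$ for $k\geq1$. As $e_k\leq D^2$ and $1/a_k$ increases, summation by parts gives $\sum_{k=1}^T(e_k-e_{k+1})/a_k\leq D^2/a_T$. Hence, with all sums over $1\leq k\leq T$,
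\[
2\delta\sum e_k\leq\frac{D^2}{a_T}+(15G^2+4\tau\eta_2)\sum a_k+16DG\kappa T+5D^2\sum\frac{\beta_k}{a_k}+(2DG+4\tau\eta_1)\sum\beta_k.
\]
The three sums on the right are at most $2\alpha\sqrt T$, $\frac{\beta}{\alpha(1-\lambda)^2}$ and $\frac{\beta\lambda}{1-\lambda}$, respectively. Divide by $2\delta T$ and use $\E\norm{\theta_{\rm out}-\theta^\star}_2^2\leq\frac1T\sum e_k$.
\end{proof}

\end{document}
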